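# Total and total-interaction sensitivity indices from low-order derivatives: dimension-free estimators and their minimax cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Total and total-interaction generalized sensitivity indices (GSIs), which include Sobol' indices, measure how a group of inputs acts on the outputs of a model. Lamboni (2020) expressed the indices of a group of $k$ inputs through cross-partial derivatives of order up to $k$, and asked for a dimension-free algorithm. We address this question for independent inputs with positive continuous densities. First, we represent the total-effect and total-interaction functionals of any group using only first-order derivatives, under a weighted integrability condition. Second, we consider models for which the squared $L^4$ norms of the weighted cross-partial derivatives of order at most $s$ sum to at most one. A single design estimates the covariance matrix of each functional, for all groups of at most $k$ among $d$ inputs, with mean error $\varepsilon$ from
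$$O\Big(\varepsilon^{-2}\min\{d,\varepsilon^{-1/s}\}^{(\lceil k/2\rceil-2s)_+}\Big)$$
evaluation points. The constant depends only on $k$ and $s$. Third, for small $\varepsilon$ and $d\ge 3\log_2(1/\varepsilon)$, we prove that this number is minimax optimal up to a power of $\log(1/\varepsilon)$. On this class, the Monte Carlo cost $O(\varepsilon^{-2})$ is therefore attainable uniformly in $d$ if and only if $k\le 4s$.

*Keywords:* Adaptive design, Derivatives, Generalized sensitivity indices, Minimax cost, Total interaction.

## 1. Introduction

Simulation models often depend on many uncertain inputs. Before fixing some of them, or splitting a model into simpler blocks, one needs to know which groups of inputs matter and which ones interact. The number of groups grows quickly with the number $d$ of inputs.

Sobol' indices [1] and their multivariate versions, the generalized sensitivity indices (GSIs) [2; 3], answer these questions through total and total-interaction effects [4; 5]. Model runs can be shared among groups. Saltelli [6] obtained the total indices of all pairs from $d+2$ runs per replicate, and Owen's bilinear formula [7] gives all total interactions of order $k$ from $O(d^{\lceil k/2\rceil})$ runs per replicate. Adaptive allocation of runs among single inputs was explored in [8]. For Boolean functions of bounded total influence, the largest influence of a single variable can be estimated at a dimension-free cost [9].

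Derivatives provide inexpensive bounds on these indices [10; 11; 12; 13]. Lamboni [14, Theorem 1] went from bounds to exact expressions of the total-effect and total-interaction functionals; related identities appear in [15; 16]. For a group of $k$ inputs, his theorem assumes all cross-partial derivatives up to order $k$. His estimators need of the order of $d^k$ evaluation points per replicate to cover all such groups, and a dimension-free algorithm is left open in [14, Section 6].

In this paper, we lower the order of differentiation in that theorem and determine the resulting cost of estimation. We assume independent inputs and a fourth-moment bound on weighted cross-partial derivatives of order at most $s$. For fixed $k$ and $s$, the worst-case cost over all dimensions of reaching accuracy $\varepsilon$ for groups of size $k$ is
$$\varepsilon^{-\max\{2,\ \lceil k/2\rceil/s\}},$$
up to logarithmic factors in the lower bound. Thus, a quarter of the order of differentiation used in [14] suffices for the Monte Carlo cost. Our estimator combines Owen's formula with an allocation computed from derivatives. The lower bound draws on Simon's hidden-period problem [17] with a period of small weight [18], the random foams of [19], and an isoperimetric inequality from [20]. To our knowledge, the cost bounds and the threshold $k=4s$ are new.

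Section 2 recalls the indices, and Section 3 represents the functionals by low-order derivatives. Section 4 contains the main results, Theorems 2 and 3. Section 5 discusses computation, and Section 6 concludes.

### Notation

Write $[d]=\{1,\dots,d\}$, and let $\mathcal V_s$ be the family of non-empty subsets of $[d]$ with at most $s$ elements. The inputs $\mathbf X=(X_1,\dots,X_d)$ have law $\mu$, marginal laws $\mu_j$ and distribution functions $F_j$. The model $\mathbf f$ takes values in $\mathbb R^n$. We use $|\cdot|$ for cardinality and for the Euclidean norm, and $\|\mathbf g\|_p=(\mathbb E|\mathbf g|^p)^{1/p}$.

For vectors and square matrices, put
$$\mathbf y\odot\mathbf z=\tfrac12(\mathbf y\mathbf z^T+\mathbf z\mathbf y^T),\qquad \|M\|_\star=\big(\|M\|_F^2+(\mathrm{Tr}\,M)^2\big)^{1/2}.$$
The norm $\|\cdot\|_\star$ is Euclidean, and $\|\mathbf y\odot\mathbf z\|_\star\le\sqrt2\,|\mathbf y||\mathbf z|$.

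The integers $k,s\ge1$ are fixed, and $\ell=\lceil k/2\rceil$. The letters $C$ and $\kappa$, with or without subscripts, denote positive constants depending only on $k$ and $s$. We assume throughout that

- **A1:** the inputs are independent;
- **A2:** each $X_j$ takes values in an open interval, where it has a positive continuous density $\rho_j$;
- **A3:** $\|\mathbf f\|_2<\infty$.

## 2. Multivariate sensitivity analysis: functionals and indices

This section collects known material in operator form.

### 2.1. Sensitivity functionals and generalized sensitivity indices

Let $E_j$ denote integration in $x_j$ against $\mu_j$, and put $\Delta_j=I-E_j$, $E_u=\prod_{j\in u}E_j$ and $\Delta_u=\prod_{j\in u}\Delta_j$. These are commuting orthogonal projections of $L^2(\mu)$. For $u\neq\emptyset$, the total-effect and total-interaction functionals are
$$\mathbf f_u^{tot}=(I-E_u)\mathbf f,\qquad \mathbf f_u^{sup}=\Delta_u\mathbf f .$$
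They are the sums of the Hoeffding components whose index sets meet $u$ and contain $u$, respectively. We denote their covariance matrices by $\Sigma_u^{tot}$ and $\Sigma_u^{sup}$, and we let $\bullet$ stand for either superscript.

**Definition 1** (see [14]). *Let $V=\|\mathbf f-\mathbb E\mathbf f\|_2^2>0$. The GSIs of the first and second types are $\mathrm{Tr}(\Sigma_u^\bullet)/V$ and $\|\Sigma_u^\bullet\|_F/(nV)$.*

### 2.2. Bilinear kernels

Let $\mathbf X'$ be an independent copy of $\mathbf X$. For $c\subseteq[d]$, let $\mathbf X^c$ be $\mathbf X$ with its coordinates in $c$ taken from $\mathbf X'$. Define
$$D_a\mathbf f(\mathbf X,\mathbf X')=\sum_{c\subseteq a}(-1)^{|c|}\mathbf f(\mathbf X^c).$$
For scalar outputs, the second identity below is due to [4] when $a=b$, and to [7] when $a\cap b=\emptyset$.

**Lemma 1.** *For non-empty $u,a,b\subseteq[d]$,*
$$\Sigma_u^{tot}=\sum_{\emptyset\ne v\subseteq u}(-1)^{|v|+1}\Sigma_v^{sup},\tag{2.1}$$
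$$\mathbb E[D_a\mathbf f\odot D_b\mathbf f]=2^{|a\cap b|}\,\Sigma_{a\cup b}^{sup}.\tag{2.2}$$

**Proof.** See Appendix A. □

## 3. Sensitivity functionals using low-order derivatives

Let $\partial_v\mathbf f$ be the weak derivative of $\mathbf f$ taken once in each $x_j$, $j\in v$. When it exists, define the weighted derivative
$$\delta_v\mathbf f(\mathbf x)=\partial_v\mathbf f(\mathbf x)\prod_{j\in v}\frac{F_j(x_j)(1-F_j(x_j))}{\rho_j(x_j)} .$$
This weight is familiar from Poincaré inequalities [15, Corollary 3.2], and it is bounded for uniform and Gaussian inputs. We also set $K_v=\prod_{j\in v}K_j$, where
$$K_j\mathbf g(\mathbf x)=\int \mathbf g(y,\mathbf x_{\sim j})\,\frac{F_j(y)-\mathbb 1_{[y>x_j]}}{F_j(y)(1-F_j(y))}\,d\mu_j(y)$$
and $\mathbf x_{\sim j}$ collects the coordinates other than $x_j$.

**Theorem 1.** *Assume A1–A3, and let $\emptyset\ne v\subseteq u\subseteq[d]$.*

*(i) For $1\le p<\infty$, we have $\|K_v\mathbf g\|_p\le(2p)^{|v|}\|\mathbf g\|_p$.*

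*(ii) If $\partial_v\mathbf f$ exists and $\delta_v\mathbf f\in L^1(\mu)$, then almost surely*
$$\mathbf f_u^{sup}=\Delta_{u\setminus v}K_v\delta_v\mathbf f,\qquad D_u\mathbf f=D_uK_v\delta_v\mathbf f.\tag{3.1}$$

*(iii) If $\partial_j\mathbf f$ exists and $\delta_j\mathbf f\in L^1(\mu)$ for every $j\in u$, then almost surely*
$$\mathbf f_u^{tot}=\sum_{j\in u}E_{u\cap[j-1]}K_j\delta_j\mathbf f.\tag{3.2}$$

**Proof.** See Appendix B. □

**Remark 1.** The case $v=u$ of the first identity in (3.1) is the formula of [14], up to a sign. The factor $(-1)^{|u|+1}$ in [14, (3.25)] should be removed, and the terms of the sum [14, (3.24)] should carry the factors $(-1)^{|v|+1}$. For example, with $f=x_1x_2$, centered uniform inputs and $u=\{1,2\}$, the unsigned sum equals $3f$, whereas $f_u^{tot}=f$. The correction does not affect $\Sigma_u^{sup}$ or the total effect of a single input.

The extension to $v\subsetneq u$ is elementary, but it lets us choose $v$ from the data. The bounds in (i) then control the resulting estimators for every input law satisfying A1–A2.

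## 4. Estimators of generalized sensitivity indices and their optimality

The quantitative results use one further assumption.

- **A4:** the derivatives $\partial_v\mathbf f$, $v\in\mathcal V_s$, exist, and
$$\Lambda_s=\sum_{v\in\mathcal V_s}\|\delta_v\mathbf f\|_4^2<\infty .$$

The quantity $\Lambda_s$ is a fourth-moment analogue of the sum of the usual derivative-based measures. Compared with [14], A4 involves fewer derivatives of each group when $s<k$, but a higher moment. Consistency will need only second moments.

### 4.1. A common design for all covariance matrices

Draw an i.i.d. pilot sample $\mathbf Z_1,\dots,\mathbf Z_m$ from $\mu$, and set
$$\widehat\lambda_v=\Big(\frac1m\sum_{i=1}^m|\delta_v\mathbf f(\mathbf Z_i)|^4\Big)^{1/2},\qquad \widehat\Lambda=\sum_{v\in\mathcal V_s}\widehat\lambda_v,\qquad q_a=\min_{v\in\mathcal V_s,\ v\subseteq a}\frac{\widehat\lambda_v}{\widehat\Lambda},\tag{4.1}$$
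with $q_\emptyset=1$ and $0/0=0$. A set $a$ is *retained* if $q_a\ge m^{-1/2}$. Since $q_a$ is non-increasing in $a$, subsets of retained sets are retained.

To each retained $u\in\mathcal V_k$ we attach sets $v,w,a,b$, breaking ties by a fixed rule.

- If $|u|\le s$, take $v=w=a=b=u$.
- Otherwise, choose $v\subset u$ with $|v|=s$ and $q_v=q_u$. Then choose $w\subseteq u\setminus v$ with $|w|=\min\{s,|u|-s\}$ and $q_w=q_{u\setminus v}$. Both are obtained by enlarging a minimizer in (4.1). Split the rest of $u$ as evenly as possible into $a'$ and $b'$, and put $a=v\cup a'$, $b=w\cup b'$.

Let $(\mathbf X_i,\mathbf X_i')_{i\ge1}$ be independent copies of $(\mathbf X,\mathbf X')$, independent of the pilot and shared by all groups. With $m_u=\lceil mq_vq_w\rceil$, define
$$\widehat\Sigma_u^{sup}=\frac{2^{-|a\cap b|}}{m_u}\sum_{i=1}^{m_u}D_a\mathbf f(\mathbf X_i,\mathbf X_i')\odot D_b\mathbf f(\mathbf X_i,\mathbf X_i').\tag{4.2}$$
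By (2.2), this estimator is unbiased given the pilot. If $u$ is not retained, put $\widehat\Sigma_u^{sup}=0$. Finally, define $\widehat\Sigma_u^{tot}$ through (2.1).

**Theorem 2.** *Assume A1–A4.*

*(i) The estimators for all $u\in\mathcal V_k$ together use the derivatives of order at most $s$ at $m$ points, and at most*
$$C\,m\,\min\{d,m^{1/(2s)}\}^{(\ell-2s)_+}$$
*model runs. For $s=1$ and $k\le4$, at most $16m$ model runs are used.*

*(ii) For every $m\ge1$ and $u\in\mathcal V_k$,*
$$\mathbb E\big\|\widehat\Sigma_u^\bullet-\Sigma_u^\bullet\big\|_\star\le\frac{C\Lambda_s}{\sqrt m}.\tag{4.3}$$

*(iii) For $u\in\mathcal V_k$, $\widehat\Sigma_u^\bullet\to\Sigma_u^\bullet$ almost surely as $m\to\infty$. This remains true if A4 is weakened to $\delta_v\mathbf f\in L^2(\mu)$ for all $v\in\mathcal V_s$.*

**Proof.** See Appendix C. □

To estimate the GSIs, we use $2m$ further runs to form $\widehat V=(2m)^{-1}\sum_{i\le m}|\mathbf f(\mathbf X_i)-\mathbf f(\mathbf X_i')|^2$. We insert $\widehat\Sigma_u^\bullet$ and $\widehat V$ in Definition 1 and clip the ratio to $[0,1]$, taking $0$ if $\widehat V=0$.

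To control all groups simultaneously, we use the median device of [21]. Repeat the whole construction independently $L\ge2$ times. Among the $L$ estimates of $\Sigma_u^{sup}$, let $\widetilde\Sigma_u^{sup}$ be one around which the smallest ball containing more than half of them has the least radius. Define $\widetilde\Sigma_u^{tot}$ through (2.1).

**Corollary 1.** *Assume A1–A4 and $V>0$.*

*(i) For $u\in\mathcal V_k$, each estimated total or total-interaction GSI, of either type, has mean absolute error at most $C\Lambda_s/(V\sqrt m)$.*

*(ii) With probability at least $1-8m^{k/2}2^{-L/2}$,*
$$\max_{u\in\mathcal V_k}\big\|\widetilde\Sigma_u^\bullet-\Sigma_u^\bullet\big\|_\star\le \frac{C\Lambda_s}{\sqrt m} .$$

**Proof.** See Appendix D. □

### 4.2. Minimax cost

An *evaluation* returns $\mathbf f$ and the derivatives $\partial_v\mathbf f$, $v\in\mathcal V_s$, at one point. A method may be randomized and may choose each point using the previous answers.

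**Definition 2.** *Fix $n$ and an input law satisfying A1–A2. The cost $N^\bullet(\varepsilon,d)$ is the least $N$ for which some method, using at most $N$ evaluations in total, returns estimates $\widehat S_u$, $|u|=k$, such that*
$$\mathbb P\big(\|\widehat S_u-\Sigma_u^\bullet\|_\star\le\varepsilon\big)\ge3/4$$
*for each such $u$ and each model satisfying A3–A4 with $\Lambda_s\le1$.*

**Theorem 3.** *Put $B(\varepsilon,d)=\varepsilon^{-2}\min\{d,\varepsilon^{-1/s}\}^{(\ell-2s)_+}$. There is $\varepsilon_0>0$, depending only on $k$ and $s$, such that the following holds for $\varepsilon\le\varepsilon_0$.*

*(i) For every $d\ge k$, we have $N^\bullet(\varepsilon,d)\le C\,B(\varepsilon,d)$.*

*(ii) If $d\ge3\log_2(1/\varepsilon)$, then*
$$N^\bullet(\varepsilon,d)\ge\frac{\kappa\,B(\varepsilon,d)}{(\log(1/\varepsilon))^{\max\{2s,\ell\}}}.$$

*(iii) If $k\ge4s$ is even and $d\ge\varepsilon^{-1/s}$, then $\kappa\,\varepsilon^{-k/(2s)}\le N^\bullet(\varepsilon,d)\le C\varepsilon^{-k/(2s)}$.*

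*In particular, $\sup_dN^\bullet(\varepsilon,d)=O(\varepsilon^{-2})$ if and only if $k\le4s$. The lower bounds persist if an evaluation returns the germ of $\mathbf f$ at the point, and hence every derivative that exists there.*

**Proof.** See Appendix E. □

**Remark 2.** By the last assertion, access to the cross-partial derivatives of order $k$ used in [14] cannot lower the exponent on the class $\Lambda_s\le1$.

## 5. Computational issues

### 5.1. Algorithm and computational cost

**Algorithm 1.** *Estimation of all total and total-interaction GSIs up to order $k$.*

- *Evaluate the derivatives on the pilot sample and compute (4.1).*
- *List the retained groups. They involve at most $\sqrt m$ inputs.*
- *Find $a$, $b$ and $m_u$ for each retained group.*
- *Run the model once at each distinct point required by (4.2).*
- *Apply (4.2), (2.1) and Definition 1.*

Our cost counts evaluation points, not arithmetic operations. For $s=1$, a pilot evaluation is a gradient, as supplied by an adjoint code. Thus $m$ gradients and $16m$ model runs give all the covariance matrices up to order four. By comparison, the algorithm of [14] evaluates partial derivatives at $4md$ points for the single inputs alone. For $s\ge2$, a pilot evaluation contains up to $d^s$ derivatives, which may be expensive.

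### 5.2. Analytical test cases

The accuracy of the GSIs is governed by $\Lambda_s/V$. This ratio can grow with $d$, but need not. Consider the Sobol' function
$$f(\mathbf x)=\prod_{j=1}^d\big(1+\gamma_jg(x_j)\big),\qquad g(x)=|4x-2|-1,$$
with uniform inputs on $(0,1)$, and let $\Gamma=\sum_j\gamma_j^2>0$. Since $g(X_j)$ is uniform on $(-1,1)$, we have $\|1+\gamma_jg\|_4^2\le1+\gamma_j^2$ and $V\ge\Gamma/3$. Also $x(1-x)|g'(x)|\le1$, so $\Lambda_s\le e^\Gamma(e^\Gamma-1)$. Hence $\Lambda_s/V\le3e^{2\Gamma}$ for all $d$ and $s$.

Next, take $f(x)=x$ with one standard Gaussian input. The kernel [14, (4.30)] has second moment $\frac14\mathbb E\big(\int_X^{X'}\rho^{-1}\big)^2=\infty$. Assumption A4 holds for this model, so (4.3) still applies.

## 6. Conclusion

We have replaced the cross-partial derivatives of order $k$ in [14] by derivatives of any order $s\ge1$, and built one design for all groups of at most $k$ inputs. For independent inputs and $\Lambda_s\le1$, its cost is bounded independently of the numbers of inputs and outputs, and its exponent in $\varepsilon$ cannot be improved uniformly in the dimension.

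The lower bound leaves a logarithmic gap outside the case of Theorem 3(iii), and it does not cover $d<3\log_2(1/\varepsilon)$. Other natural next steps are a numerical study, rates under weaker moment conditions, and an extension to dependent inputs.

## References

[1] I. M. Sobol, Sensitivity analysis for non-linear mathematical models, Math. Model. Comput. Exp. 1 (1993) 407–414.

[2] M. Lamboni, H. Monod, D. Makowski, Multivariate sensitivity analysis to measure global contribution of input factors in dynamic models, Reliab. Eng. Syst. Saf. 96 (2011) 450–459.

[3] F. Gamboa, A. Janon, T. Klein, A. Lagnoux, Sensitivity indices for multivariate outputs, C. R. Math. 351 (2013) 307–310.

[4] R. Liu, A. B. Owen, Estimating mean dimensionality of analysis of variance decompositions, J. Amer. Statist. Assoc. 101 (2006) 712–721.

[5] J. Fruth, O. Roustant, S. Kuhnt, Total interaction index: a variance-based sensitivity index for second-order interaction screening, J. Statist. Plann. Inference 147 (2014) 212–223.

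[6] A. Saltelli, Making best use of model evaluations to compute sensitivity indices, Comput. Phys. Commun. 145 (2002) 280–297.

[7] A. B. Owen, Variance components and generalized Sobol' indices, SIAM/ASA J. Uncertain. Quantif. 1 (2013) 19–41.

[8] S. Lo Piano et al., Variance-based sensitivity analysis: the quest for better estimators and designs between explorativity and economy, arXiv:2203.00639.

[9] Y. Bao, A. De, S. Kannan, Testing and estimating the maximum influence of Boolean functions, arXiv:2612.48966.

[10] I. M. Sobol, S. Kucherenko, Derivative based global sensitivity measures and the link with global sensitivity indices, Math. Comput. Simulation 79 (2009) 3009–3017.

[11] M. Lamboni, B. Iooss, A.-L. Popelin, F. Gamboa, Derivative-based global sensitivity measures: general links with Sobol' indices and numerical tests, Math. Comput. Simulation 87 (2013) 45–54.

[12] O. Roustant, J. Fruth, B. Iooss, S. Kuhnt, Crossed-derivative based sensitivity measures for interaction screening, Math. Comput. Simulation 105 (2014) 105–118.

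[13] D. Heredia, A. Joulin, O. Roustant, On one dimensional weighted Poincaré inequalities for global sensitivity analysis, arXiv:2412.04918.

[14] M. Lamboni, Derivative-based generalized sensitivity indices and Sobol' indices, Math. Comput. Simulation 170 (2020) 236–256.

[15] M. Lamboni, Integral equalities and inequalities: a proxy-measure for multivariate sensitivity analysis, arXiv:1911.12444.

[16] A. D. Gilbert, F. Y. Kuo, I. H. Sloan, Equivalence between Sobolev spaces of first-order dominating mixed smoothness and unanchored ANOVA spaces on $\mathbb R^d$, arXiv:2103.16075.

[17] D. R. Simon, On the power of quantum computation, SIAM J. Comput. 26 (1997) 1474–1483.

[18] P. Singkanipa, V. Kasatkin, Z. Zhou, G. Quiroz, D. A. Lidar, Demonstration of algorithmic quantum speedup for an Abelian hidden subgroup problem, arXiv:2401.07934.

[19] G. Kindler, R. O'Donnell, A. Rao, A. Wigderson, Spherical cubes and rounding in high dimensions, Proc. 49th FOCS (2008) 189–198.

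[20] C. Rashtchian, W. Raynaud, Edge isoperimetric inequalities for powers of the hypercube, arXiv:1909.10435.

[21] A. S. Nemirovsky, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[22] G. H. Hardy, J. E. Littlewood, G. Pólya, Inequalities, 2nd ed., Cambridge University Press, 1952.

[23] L. H. Loomis, H. Whitney, An inequality related to the isoperimetric inequality, Bull. Amer. Math. Soc. 55 (1949) 961–962.

[24] D. L. Burkholder, Sharp inequalities for martingales and stochastic integrals, Astérisque 157–158 (1988) 75–94.

## Appendix A. Proof of Lemma 1

An orthogonal projection $\Pi$ acting componentwise satisfies $\mathbb E[\Pi\mathbf f(\Pi\mathbf f)^T]=\mathbb E[\mathbf f(\Pi\mathbf f)^T]$. Equation (2.1) therefore follows by expanding $I-E_u=I-\prod_{j\in u}(I-\Delta_j)$.

The points $\mathbf X^c$ and $\mathbf X^{c'}$ agree outside the symmetric difference $c\triangle c'$ and have independent coordinates inside it. Thus $\mathbb E[\mathbf f(\mathbf X^c)\mathbf f(\mathbf X^{c'})^T]=\mathbb E[\mathbf f(E_{c\triangle c'}\mathbf f)^T]$. Factorizing over the coordinates gives
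$$\sum_{c\subseteq a,\ c'\subseteq b}(-1)^{|c|+|c'|}E_{c\triangle c'}=2^{|a\cap b|}\Delta_{a\cup b},$$
which proves (2.2).

## Appendix B. Proof of Theorem 1

For (i), the change of variables by $F_j$ turns $K_j$ into the operator
$$g\mapsto\int_0^t\frac{g(y)}{1-y}\,dy-\int_t^1\frac{g(y)}y\,dy$$
on $L^p(0,1)$. The dual Hardy inequality [22, Theorem 328] states that $t\mapsto\int_t^1|g(y)|y^{-1}dy$ has $L^p$ norm at most $p\|g\|_p$; for $p=1$ this is Fubini's theorem. The other term is handled by reflection. Applying the bound in each variable of $v$ proves (i), even with the kernel replaced by its absolute value.

For (ii), the fundamental theorem of calculus gives, for smooth $\mathbf f$,
$$D_v\mathbf f(\mathbf x,\mathbf x')=\int\partial_v\mathbf f(\mathbf y_v,\mathbf x_{\sim v})\prod_{j\in v}\big(\mathbb 1_{[y_j>x_j']}-\mathbb 1_{[y_j>x_j]}\big)\,d\mathbf y_v .$$
In general, the mollifications of $\mathbf f$ and $\partial_v\mathbf f$ converge in $L^1$ on compact boxes, so the identity holds for almost every $(\mathbf x,\mathbf x')$.

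Now integrate over $\mathbf x'$. Since
$$\mathbb E\big|\mathbb 1_{[y_j>X_j']}-\mathbb 1_{[y_j>x_j]}\big|=\big|F_j(y_j)-\mathbb 1_{[y_j>x_j]}\big|,$$
the case $p=1$ of (i) justifies Fubini's theorem for almost every $\mathbf x$. We obtain $\Delta_v\mathbf f=K_v\delta_v\mathbf f$. Then (3.1) follows from $\Delta_u=\Delta_{u\setminus v}\Delta_v$ and $D_u\Delta_v=D_u$. The latter holds because $D_uE_j=0$ for $j\in u$.

Point (iii) follows from the telescoping identity $I-E_u=\sum_{j\in u}E_{u\cap[j-1]}\Delta_j$.

## Appendix C. Proof of Theorem 2

**Point (i).** Let $h=(\ell-s)_+$, and let $\mathcal C$ be the family of retained sets of size at most $h$, including $\emptyset$. For a retained $u$, the sets $a',b'$ belong to $\mathcal C$; we take them empty when $|u|\le s$. By construction, $q_w\le q_{a'}$, $q_v\le q_{b'}$ and $mq_vq_w\ge1$. Hence
$$m_u\le2m\min\{q_vq_{a'},\ q_wq_{b'}\}.$$
It therefore suffices to compute $D_{v\cup c}\mathbf f(\mathbf X_i,\mathbf X_i')$ for $v\in\mathcal V_s$, $c\in\mathcal C$ and $i\le2mq_vq_c$. Since $\sum_{v\in\mathcal V_s}q_v\le1$, the number of runs is at most
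$$2^{s+h+1}\,m\sum_{c\in\mathcal C}q_c.\tag{C.1}$$
Sets of size at most $s$ contribute at most $2$ to this sum. This settles the case $\ell\le2s$, including the bound $16m$.

Now let $s<j\le h$. The Loomis–Whitney inequality [23] implies that a finite set of $j$-tuples has at most $M^{j/(j-1)}$ elements if each projection deleting one coordinate has at most $M$. By iteration, it has at most $M^{j/s}$ elements if each projection onto $s$ coordinates has at most $M$.

At most $1/t$ sets $v$ of size $s$ satisfy $q_v\ge t$. Applying the inequality to ordered tuples, at most $(s!/t)^{j/s}$ sets $c$ of size $j$ satisfy $q_c\ge t$. With $R=\min\{d,m^{1/(2s)}\}$, at most $CR^j$ sets of size $j$ are retained. Therefore
$$\sum_{c\in\mathcal C,\ |c|=j}q_c\le C\int_0^1\min\{R^j,t^{-j/s}\}\,dt\le CR^{j-s}\le CR^{\ell-2s}.$$
Together with (C.1), this proves (i).

**Point (ii).** We first measure what the pilot misses. For $v\in\mathcal V_s$, let $t_v=\max_i|\delta_v\mathbf f(\mathbf Z_i)|$, and define
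$$\mathbf G_v=\delta_v\mathbf f\,\mathbb 1_{[|\delta_v\mathbf f|\le t_v]},\qquad \mathbf H_v=\delta_v\mathbf f-\mathbf G_v,$$
$$\pi_v=\mu(|\delta_v\mathbf f|>t_v),\qquad \xi_v=\|\mathbf G_v\|_4^2/\widehat\lambda_v .$$
Norms of functions are computed with the pilot held fixed. If $\widehat\lambda_v=0$, then $\mathbf G_v=0$ and $\xi_v=0$.

Add an independent point $\mathbf Z_0$ and put $Y_i=|\delta_v\mathbf f(\mathbf Z_i)|^4$. By exchangeability, $\mathbb E\pi_v\le1/(m+1)$. On the event $Y_0\le\max_{i\ge1}Y_i$, we have $\sum_{i=0}^mY_i\le2\sum_{i=1}^mY_i$. Exchangeability then gives
$$\mathbb E\xi_v^2\le2m\,\mathbb E\frac{Y_0}{\sum_{i=0}^mY_i}\le2 .$$
Minkowski's inequality gives $\mathbb E\widehat\Lambda^2\le\Lambda_s^2$. By Cauchy–Schwarz, it follows that
$$e_v:=\frac{\xi_v\widehat\Lambda}{\sqrt m}+\Lambda_s\sqrt{\pi_v}\quad\text{satisfies}\quad\mathbb Ee_v\le\frac{3\Lambda_s}{\sqrt m}.\tag{C.2}$$
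Hölder's inequality also gives
$$\|\mathbf H_v\|_{4/3}\le\sqrt{\Lambda_s\pi_v},\qquad\|\mathbf H_v\|_2^2\le\Lambda_s\sqrt{\pi_v}.\tag{C.3}$$

Condition on the pilot. If $u$ is not retained, some $v\in\mathcal V_s$ with $v\subseteq u$ has $\widehat\lambda_v\le\widehat\Lambda/\sqrt m$. By Theorem 1 and (C.3),
$$\|\Sigma_u^{sup}\|_\star\le\sqrt2\,\|K_v\delta_v\mathbf f\|_2^2\le C\big(\|\mathbf G_v\|_4^2+\|\mathbf H_v\|_2^2\big)\le Ce_v .$$

If $u$ is retained, take its attached sets $v,w,a,b$. Choose non-empty $v_0\subseteq v$ and $w_0\subseteq w$ with $\widehat\lambda_{v_0}=\widehat\Lambda q_v$ and $\widehat\lambda_{w_0}=\widehat\Lambda q_w$. By (3.1),
$$D_a\mathbf f=\mathbf A+\mathbf A',\qquad \mathbf A=D_aK_{v_0}\mathbf G_{v_0},\quad\mathbf A'=D_aK_{v_0}\mathbf H_{v_0}.$$
Write $D_b\mathbf f=\mathbf B+\mathbf B'$ in the same way, using $w_0$. The operators $D_aK_{v_0}$ and $D_bK_{w_0}$ have norm at most $2^k8^s$ on $L^4$ and on $L^{4/3}$. Decompose
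$$D_a\mathbf f\odot D_b\mathbf f=\mathbf A\odot\mathbf B+\big(\mathbf A'\odot D_b\mathbf f+\mathbf A\odot\mathbf B'\big).$$

The average of $m_u$ copies of $\mathbf A\odot\mathbf B$ has root mean square deviation at most
$$\frac{\sqrt2\,\|\mathbf A\|_4\|\mathbf B\|_4}{\sqrt{m_u}}\le C\widehat\Lambda\sqrt{\frac{\xi_{v_0}\xi_{w_0}q_vq_w}{m_u}}\le\frac{C\widehat\Lambda(\xi_{v_0}+\xi_{w_0})}{\sqrt m}.$$
By Hölder's inequality and (C.3), the expected norm of the term in brackets is at most
$$\sqrt2\big(\|\mathbf A'\|_{4/3}\|D_b\mathbf f\|_4+\|\mathbf A\|_4\|\mathbf B'\|_{4/3}\big)\le C\Lambda_s\big(\sqrt{\pi_{v_0}}+\sqrt{\pi_{w_0}}\big).$$
The mean deviation of its average is at most twice this amount.

In both cases, the conditional mean error is at most $C\sum_{v\in\mathcal V_s,\,v\subseteq u}e_v$. This sum has at most $2^k$ terms, so (C.2) proves (4.3) for $\Sigma_u^{sup}$. Equation (2.1) extends it to $\Sigma_u^{tot}$.

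**Point (iii).** If $\delta_v\mathbf f=0$ almost everywhere for some $v\in\mathcal V_s$ with $v\subseteq u$, then $\Sigma_u^{sup}=0$ by (3.1). Almost surely, $u$ is never retained, and the estimate is exact.

Otherwise, the strong law gives $\liminf_m\widehat\lambda_v\ge\|\delta_v\mathbf f\|_2^2>0$ for all these $v$. For every $v\in\mathcal V_s$, the finite second moment gives $t_v^2=o(m)$ almost surely, and so
$$\widehat\lambda_v^2\le t_v^2\,\frac1m\sum_{i=1}^m|\delta_v\mathbf f(\mathbf Z_i)|^2=o(m).$$
Thus $\widehat\Lambda=o(\sqrt m)$ and $mq_u^2\to\infty$. Hence $u$ is eventually retained and $m_u\to\infty$. The strong law and (2.2) apply to each of the finitely many possible pairs $(a,b)$, which proves convergence. Equation (2.1) again covers the total effects.

## Appendix D. Proof of Corollary 1

For (i), take $u=[d]$ in (3.2). Read in reverse order, its terms $\mathbf d_j$ are martingale differences with sum $\mathbf f-\mathbb E\mathbf f$. Burkholder's inequality for Hilbert-valued martingales [24] states that $\|\sum_j\mathbf d_j\|_4\le3\|(\sum_j|\mathbf d_j|^2)^{1/2}\|_4$. With Theorem 1(i), this gives
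$$\|\mathbf f-\mathbb E\mathbf f\|_4^2\le9\sum_j\|\mathbf d_j\|_4^2\le C\Lambda_s .$$
Since $\widehat V$ is unbiased, $\mathbb E|\widehat V-V|\le C\Lambda_s/\sqrt m$.

Each GSI has the form $A/V$, where $0\le A\le V$ and $A$ is a 1-Lipschitz function of $\Sigma_u^\bullet$. The clipped ratio $\widehat g$ satisfies
$$|V\widehat g-A|\le|\widehat A-A|+|\widehat V-V|.$$
Without clipping, this follows from $V\widehat g-A=\widehat g(V-\widehat V)+\widehat A-A$. In the remaining cases it follows from $0\le A\le V$. Now apply (4.3).

For (ii), let $\eta$ be the right side of (4.3). Let $p_u$ be the probability that one repetition estimates $\Sigma_u^{sup}$ with error above $8\eta$, so that $p_u\le1/8$.

We claim that $p_u\le\mathbb P(u\text{ is retained})$. If $\|\Sigma_u^{sup}\|_\star\le8\eta$, a failure requires that $u$ be retained. Otherwise, discarding $u$ is a failure, so $u$ is retained with probability at least $7/8$. This proves the claim. At most $\sqrt m$ singletons are retained, and hence $\sum_{u\in\mathcal V_k}p_u\le m^{k/2}$.

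At least half of the repetitions fail for $u$ with probability at most $2^Lp_u^{L/2}\le8p_u2^{-L/2}$. Outside this event, the selected ball has radius at most $16\eta$ and contains a successful estimate, so its center has error at most $24\eta$. A union bound and (2.1) complete the proof.

## Appendix E. Proof of Theorem 3

The upper bounds follow from Theorem 2 and Markov's inequality, with $m$ of order $\varepsilon^{-2}$.

For the lower bounds, we attach signs to disjoint bumps on the torus $\mathbb T^r=(\mathbb R/\mathbb Z)^r$, equipped with the uniform measure. We then hide a correlation between bumps that differ by a half shift in $k$ unknown coordinates. The construction of the bumps is a smooth variant of the random tessellation in [19].

**Lemma 2.** *There are constants $C_0\ge1$ and $\kappa_0\in(0,1]$ with the following property. For each $r\ge k$, there is a finite family of smooth functions $\psi_\alpha:\mathbb T^r\to[0,1]$, indexed by $\alpha=(i,\omega)\in\mathcal I\times\{0,1\}^r$, such that:*

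*(a) their closed supports are disjoint, each lies in an open cube of side $1/2$, and $\psi_{i,\omega}(x)=\psi_{i,0}(x-\omega/2)$;*

*(b) $\sum_{1\le|v|\le s}\big\|\sum_\alpha|\partial_v\psi_\alpha|\big\|_4^2\le C_0r^s$;*

*(c) $\tau_u:=\sum_\alpha\|E_u\psi_\alpha\|_2^2\ge\kappa_0$ for at least $\kappa_0\binom rk$ sets $u\subseteq[r]$ of size $k$.*

**Proof.** *Construction.* Let $\phi$ be the probability density on $\mathbb T$ proportional to $\exp(-1/(1-16y^2))$ for $|y|<1/4$ and zero elsewhere. It is smooth, and $\phi'/\phi$ has moments of all orders under $\phi$. Put $\Phi(y)=\prod_{j\le r}\phi(y_j)$.

Let $(t_i,z_i)$ be a Poisson process on $(0,\infty)\times\mathbb T^r$ with Lebesgue intensity. Fix a smooth $\beta:[0,1]\to[0,1]$ equal to $0$ on $[0,0.6]$ and to $1$ on $[0.7,1]$. Define
$$W_{i,\omega}(x)=t_i^{-2}\Phi(x-z_i-\omega/2)^2,\qquad W=\sum_\alpha W_\alpha,\qquad\psi_\alpha=\beta(W_\alpha/W).$$
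Almost surely, $\sum_it_i^{-2}<\infty$ and the $z_i$ are dense. So $W$ is smooth and has a positive minimum, and only finitely many $\psi_\alpha$ are non-zero. The closed sets $\{W_\alpha\ge0.6W\}$ are disjoint, and $W$ is invariant under half shifts. This gives (a).

*The law at one point.* Fix $x$. For almost every $z$, exactly one $\omega$ puts $y=x-z-\omega/2$ in $(-1/4,1/4)^r$. The map $(t,z)\mapsto(t',y)$, with $t'=2^rt/\Phi(y)$, sends Lebesgue measure to $dt'\,\Phi(y)\,dy$. By the mapping theorem, the $t_i'$ form a unit-rate Poisson process with independent marks $y_i$ of density $\Phi$.

Relabel the points in increasing order of $t'$. The non-zero ratios $W_\alpha(x)/W(x)$ are then
$$p_i=\frac{(t_i')^{-2}}{\sum_l(t_l')^{-2}} .$$
They are independent of the marks, and their law depends on neither $x$ nor $r$. Thus $\Psi=(\psi_\alpha)_\alpha$ satisfies $\mathbb E|\Psi(x)|^2=\kappa_1$, where $\kappa_1\ge\mathbb P(p_1\ge0.7)>0$.

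*Derivatives.* For $1\le|v|\le s$, put
$$Y=\sum_ip_i\prod_{j\in v}\big(1+2|\phi'/\phi|(y_{ij})\big)\ge1 .$$
For $w\subseteq v$, the product form of $W_\alpha$ gives $\sum_\alpha|\partial_wW_\alpha(x)|\le YW(x)$. By the chain rule, $\partial_v\psi_\alpha$ is a sum of at most $C$ terms. Each is a bounded factor times at most $s$ ratios of the form $\partial_wW_\alpha/W$ or $\partial_wW/W$, with $\emptyset\ne w\subseteq v$.

The supports being disjoint, we obtain $\sum_\alpha|\partial_v\psi_\alpha(x)|\le CY^s$. Jensen's inequality for the weights $p_i$, and their independence of the marks, give $\mathbb EY^{4s}\le C$. Therefore
$$\mathbb E\Big(\sum_\alpha|\partial_v\psi_\alpha(x)|\Big)^4\le C\quad\text{for every }x.\tag{E.1}$$
Hence the left side of (b) has expectation at most $Cr^s$.

*Choice of a realization.* Integration along a segment and (E.1) give $\mathbb E|\Psi(x)-\Psi(x')|\le C\sum_j|x_j-x_j'|$. Since $|\Psi|\le1$ and its entries are non-negative,
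$$\mathbb E\langle\Psi(x),\Psi(x')\rangle\ge\Big(\kappa_1-C\sum_j|x_j-x_j'|\Big)_+ .$$
The number $\tau_u\in[0,1]$ is the average of $\langle\Psi(x),\Psi(x')\rangle$ when $x$ is uniform and $x'$ is obtained by redrawing the $k$ coordinates in $u$. Thus $\mathbb E\tau_u\ge\kappa_2$, uniformly in $r$ and $u$.

With probability at least $\kappa_2/2$, the average of $\tau_u$ over $u$ is at least $\kappa_2/2$. On that event, (c) holds with $\kappa_0=\kappa_2/4$. For $C_0$ large enough, Markov's inequality shows that (b) fails with probability at most $\kappa_2/4$. Some realization therefore satisfies (a)–(c). □

**The models.** Put $C_1=4C_0/\kappa_0$. Let $\varepsilon$ be small, and take an integer $r$ with
$$3\log_2(1/\varepsilon)\le r\le\min\{d,(2C_1\varepsilon)^{-1/s}\}.\tag{E.2}$$
Set $\eta^2=1/(C_0r^s)$ and $\theta=C_1\varepsilon r^s\le1/2$. For signs $\sigma_\alpha=\pm1$, define
$$g_\sigma=\eta\sum_\alpha\sigma_\alpha\psi_\alpha,\qquad f_\sigma(\mathbf x)=g_\sigma(F_1(x_1),\dots,F_r(x_r)).$$
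If $n>1$, append zero outputs and consider the trace of the estimates. We have $\|\delta_vf_\sigma\|_4\le\|\partial_vg_\sigma\|_4$ for $v\subseteq[r]$, and the other weighted derivatives vanish. So $\Lambda_s\le1$ by (b). The functionals of $f_\sigma$ have the same variances as those of $g_\sigma$.

By (a), the germ of $f_\sigma$ at a point is determined by at most one sign. We may therefore give the method that sign in place of the evaluation.

Fix a set $u$ as in (c). For $\alpha=(i,\omega)$, let $\alpha+u$ be obtained by flipping the bits of $\omega$ in $u$, and call $\{\alpha,\alpha+u\}$ a *block*. We compare two laws for the signs.

- Under $\mathbb P_0$, the signs are independent and uniform.
- Under $\mathbb P_u$, the blocks are independent, each sign is uniform, and the two signs of a block agree with probability $(1+\theta)/2$.

**Separation of the indices.** Let $\Pi$ be $\Delta_u$ or $I-E_u$. The quantity to be estimated is
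$$T(\sigma)=\|\Pi g_\sigma\|_2^2=\eta^2\sum_{\alpha,\alpha'}Q_{\alpha\alpha'}\sigma_\alpha\sigma_{\alpha'},\qquad Q_{\alpha\alpha'}=\langle\psi_\alpha,\Pi\psi_{\alpha'}\rangle .$$
If $w\subsetneq u$, choose $j\in u\setminus w$. The supports of $\psi_\alpha$ and $E_w\psi_{\alpha+u}$ have disjoint projections on coordinate $j$, so these functions are orthogonal. Also $E_u\psi_{\alpha+u}=E_u\psi_\alpha$ by translation invariance.

Expanding $\Pi$, we get $Q_{\alpha,\alpha+u}=\pm\|E_u\psi_\alpha\|_2^2$, with a sign independent of $\alpha$. The means of $T$ under $\mathbb P_0$ and $\mathbb P_u$ thus differ by
$$\eta^2\theta\tau_u\ge4\varepsilon.\tag{E.3}$$

The $\psi_\alpha$ are orthogonal, with $\|\psi_\alpha\|_2^2\le2^{-r}$ and $\sum_\alpha\|\psi_\alpha\|_2^2\le1$. Bessel's inequality gives
$$\sum_{\alpha,\alpha'}Q_{\alpha\alpha'}^2\le2^{-r}\sum_{\alpha'}\|\Pi\psi_{\alpha'}\|_2^2\le2^{-r}\le\varepsilon^3 .$$
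Group the terms of $T$ according to the unordered pair of blocks involved, allowing the two blocks to coincide. Each group has at most eight terms. Under either law, the blocks are independent and each has a law invariant under a change of both signs. Distinct groups are therefore uncorrelated, and $\mathrm{Var}(T)\le8\varepsilon^3$.

For $\varepsilon\le1/160$, Chebyshev's inequality shows that, under either law, $T$ lies at distance less than $\varepsilon$ from its mean with probability at least $0.95$.

**Information in the evaluations.** Consider a method satisfying Definition 2 with $N$ evaluations. Under each law, its estimate of $T$ lies at distance less than $2\varepsilon$ from the corresponding mean with probability at least $0.7$. By (E.3), the two laws of its transcript, including its internal randomness, are at total variation distance at least $0.4$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $0.32$.

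Let $J_u$ be the number of blocks whose two signs are both revealed. Given the past, a newly revealed sign is uniform under both laws, unless its partner has already been revealed. By the chain rule, the divergence of the transcript law under $\mathbb P_0$ from that under $\mathbb P_u$ equals
$$-\tfrac12\log(1-\theta^2)\,\mathbb E_0J_u\le\theta^2\,\mathbb E_0J_u ,$$
where $\mathbb E_0$ denotes expectation under $\mathbb P_0$. Hence $\mathbb E_0J_u\ge\kappa\varepsilon^{-2}r^{-2s}$ for every $u$ as in (c). Since $J_u\le N/2$ and $\mathbb P_0$ does not depend on $u$,
$$N\ge\kappa\,\varepsilon^{-2}r^{-2s},\qquad\mathbb E_0\sum_{|u|=k}J_u\ge\kappa\,\varepsilon^{-2}r^{k-2s}.\tag{E.4}$$

**Counting pairs.** If $k\le4s$, take $r=\lceil3\log_2(1/\varepsilon)\rceil$, which satisfies (E.2) for small $\varepsilon$. The first inequality in (E.4) proves (ii) in this case.

For the remaining assertions, take the largest $r$ allowed by (E.2), so that $r\ge\kappa\min\{d,\varepsilon^{-1/s}\}$. The sum $\sum_uJ_u$ counts the pairs of revealed indices $(i,\omega),(i,\omega')$ for which $\omega$ and $\omega'$ are at Hamming distance $k$. It is at most $N^2$. When $d\ge\varepsilon^{-1/s}$, (E.4) thus gives $N\ge\kappa\varepsilon^{-k/(2s)}$, which proves (iii).

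Finally, let $k>4s$. By [20, Theorems 2 and 3], a set $\mathcal A\subseteq\{0,1\}^r$ contains at most
$$C\,r^{\lfloor k/2\rfloor}\,|\mathcal A|\,\big(\log_2(2|\mathcal A|)\big)^{\ell}$$
pairs at distance at most $k$. Those theorems assume $|\mathcal A|\ge2^{\lfloor k/2\rfloor}$, and smaller sets are covered by enlarging $C$. Apply this bound for each $i$ and sum. With (E.4), we obtain
$$N\big(\log_2(2N)\big)^\ell\ge\kappa\,\varepsilon^{-2}r^{\ell-2s}\ge\kappa' B(\varepsilon,d),$$
where $\kappa'>0$ depends only on $k$ and $s$. If $N\le\varepsilon^{-k}$, this proves (ii). If $N>\varepsilon^{-k}$, then (ii) holds because $B(\varepsilon,d)\le\varepsilon^{-k}$.

The criterion $k\le4s$ follows from (i) and (ii), since $\ell\le2s$ exactly when $k\le4s$. □
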